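# Deep Q-Learning: A Critical Dimension for Stabilization by Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Q-Learning can fail to converge, and the usual guarantees for its basic form assume stability or restrict the discount factor. We determine exactly when depth removes this difficulty. Wide, randomly initialized networks with activation $\sigma$ have a critical dimension $d_*(\sigma)$, given by explicit Gaussian integrals. Suppose the states lie on a manifold of dimension $d$. If $d<d_*$, then in every ergodic environment with a continuous transition density, and for every discount factor, all sufficiently deep networks learn the optimal Q-function. If $d\ge d_*$, there is an environment in which arbitrarily deep networks almost surely fail to converge to it, even when started there. For the hyperbolic tangent, at every gain, the good dimensions are exactly one and two. The result follows from a general equivalence: a sequence of tangent kernels stabilizes Q-learning if and only if it concentrates on the diagonal. The equivalence concerns the infinite-width recursion. We extend its positive half to finite width, experience replay and target networks.

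## 1 Introduction

In reinforcement learning, an agent learns to act from the rewards it collects. Deep Q-Learning [16] represents the value of each state-action pair by a neural network, the Deep Q-Network (DQN), and moves this value towards a target computed by the network itself. An update at one state also changes the values at other states, and thereby changes future targets. This feedback can cause divergence even for linear models [2].

Ramaswamy and Hüllermeier [19] study the basic algorithm, without a target network, for fully connected networks with smooth squashing activations and no biases. They assume that the weights remain bounded, and describe the long-term behavior through a limiting distribution of state-action pairs. This leaves open which of these networks are actually stable, and whether they find the optimal Q-function $Q^*$. Neither the depth nor the choice of activation enters their conclusions.

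Other guarantees restrict the problem or change the algorithm. The analyses in [4, 15, 23] need a condition linking the discount factor to the behavior policy. In [20], the infinite-width dynamics on a finite state space are shown to converge for discount factors below $2/(1+|\mathcal A|)$, where $\mathcal A$ is the action set. In [8], each update is replaced by an exact regression. In [13], linear Q-learning is shown to approach a bounded set. The schemes in [9, 21] build nonexpansiveness into the approximator.

The idea that *local* generalization helps is not new. In [1], the expected update on a finite space is shown to contract if the tangent kernel is sufficiently diagonally dominant. In [24], Fourier features are used to narrow the kernel, with empirical gains in stability. On a continuum, however, the diagonal has no mass, so diagonal dominance never holds. These works also do not say whether locality is necessary.

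**Our contributions.** We first prove that asymptotic locality is necessary and sufficient for a sequence of dot-product kernels to stabilize Q-learning (Theorem 1). We then decide when depth produces locality (Theorem 2). Let $G$ be standard normal, normalize $\mathbb E\sigma(G)^2=1$, and put $\chi=\mathbb E\sigma'(G)^2$. The critical dimension is

$$
d_*(\sigma)=\begin{cases}
2+\dfrac{4\log\big(1/|\mathbb E\sigma'(G)|\big)}{\log\chi}, & \mathbb E\sigma(G)=0,\\[2mm]
2, & \mathbb E\sigma(G)\ne0,\ \chi>1,\\
0, & \chi\le1 .
\end{cases}\tag{1}
$$

In the first case $\chi>1$ automatically, and $d_*=\infty$ if $\mathbb E\sigma'(G)=0$. Depth stabilizes Deep Q-Learning exactly when $d<d_*$. Below the threshold, stability is a conclusion rather than an assumption, and exploration may depend on the past. Sections 5 and 6 treat finite networks, experience replay, target networks and multiple recurrent classes.

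Our Lyapunov function combines a Moreau envelope, as used for contractive stochastic approximation in [5], with the contraction property of Dirichlet forms. The necessity proof adapts Lumer's observation [14] that hermitian operators on $L^p$, $p\ne2$, are multiplications. It ends with a trap-avoidance argument in the tradition of [3]. Pointwise large-depth asymptotics of network kernels appear in [10, 18, 22], and their link to branching processes in [12]. Our estimate of the kernel's mass is a relative of the transition for harmonic moments in [17]. For phase transitions in functionals of deep random networks, see [7].

## 2 PRELIMINARIES

### 2.1 States and actions

Let $\mathcal M$ be a compact $C^1$ submanifold, without boundary, of the unit sphere in a Euclidean space. It has dimension $d\ge1$ and surface measure $\nu$. The state space $S$ is the closure of a nonempty open subset of $\mathcal M$, with $x\cdot y>0$ for all $x,y\in S$. A box in $\mathbb R^d$ takes this form after appending a large constant coordinate and normalizing. The ambient dimension plays no role.

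The action set $\mathcal A$ is finite, and $z=(x,a)$ denotes a state-action pair. Integrals use $\nu$ and counting measure. Unmarked norms of functions are $L^2$ norms. The constant $C$ may change from line to line.

### 2.2 The network and its tangent kernel

The DQN has $L\ge1$ hidden layers of width $M$ and one output per action:

$$
h^1=W^1x,\qquad h^{l+1}=M^{-1/2}W^{l+1}\sigma(h^l),\quad 1\le l\le L .
$$

All weights $\theta=(W^l)$ are trained. Their initial values $\theta_0$ are independent standard normals. We subtract the initial output, setting $Q(x,a;\theta)=h_a^{L+1}(x;\theta)-h_a^{L+1}(x;\theta_0)$.

Let $f(c)=\mathbb E\sigma(G)\sigma(G')$ for standard normals with correlation $c$. This is a power series with nonnegative coefficients, namely the squared Hermite coefficients of $\sigma$, and $f'(c)=\mathbb E\sigma'(G)\sigma'(G')$ [6]. Under assumption (A4) below, $f$ is not a polynomial, and

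$$
f(0)=(\mathbb E\sigma(G))^2,\quad f'(0)=(\mathbb E\sigma'(G))^2,\quad f(1)=1,\quad f'(1)=\chi,\quad f''(1)<\infty .
$$

With $c_0=c$ and $c_{l+1}=f(c_l)$, the tangent kernel [11] is

$$
\Theta_L(c)=\sum_{l=0}^L c_l\prod_{j=l}^{L-1}f'(c_j).\tag{2}
$$

We need the following uniform form of the standard linearization. It is proved in Appendix A.

**Lemma 1.** *Fix $L$ and $R$. As $M\to\infty$, both of the following tend to zero in probability:*

$$
\sup_{z,z'}\big|\nabla Q(z;\theta_0)\cdot\nabla Q(z';\theta_0)-\Theta_L(x\cdot x')1_{a=a'}\big|,\qquad
\sup_{z,\ \|\theta-\theta_0\|\le R}\|\nabla Q(z;\theta)-\nabla Q(z;\theta_0)\| .
$$

## 3 DEEP Q-LEARNING

At time $n$ the agent takes action $a_n$ in state $x_n$, and observes a reward $R_n$ and the next state $x_{n+1}$. With discount factor $\alpha\in[0,1)$, the temporal difference of a function $Q$ is

$$
\delta_n(Q)=R_n+\alpha\max_aQ(x_{n+1},a)-Q(z_n).
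$$

The algorithm is

$$
\theta_{n+1}=\theta_n+\gamma_n\,\delta_n(Q(\cdot;\theta_n))\,\nabla Q(z_n;\theta_n).\tag{3}
$$

By Lemma 1, its infinite-width form is

$$
Q_{n+1}(x,a)=Q_n(x,a)+\gamma_n\,\delta_n(Q_n)\,\Theta_L(x\cdot x_n)1_{a=a_n}.\tag{4}
$$

The network gives $Q_0=0$, but we allow any continuous $Q_0$. Let $\mathcal H_L$ be the reproducing kernel Hilbert space of the kernel in (4). Then $\|Q_n-Q_0\|_{\mathcal H_L}$ is the infinite-width counterpart of $\|\theta_n-\theta_0\|$.

### 3.1 Assumptions

Let $\mathcal F_n$ be the history up to and including $x_n$ and the $n$-th iterate.

- **(A1)** The step sizes are deterministic, positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.
- **(A2)** Transitions have a density $p(y\mid x,a)$ that is continuous in $(x,y)$. For some $m\ge1$, the $m$-step density under uniformly random actions is strictly positive.
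- **(A3)** Rewards are bounded, and $\mathbb E[R_n\mid\mathcal F_n,a_n]=r(z_n)$ with $r$ continuous.
- **(A4)** $\sigma$ is $C^2$ and not affine, $\sigma'$ and $\sigma''$ are bounded, and $\mathbb E\sigma(G)^2=1$.
- **(A5)** Given $\mathcal F_n$, the action has law $\pi_n(\cdot\mid x_n)$, where $\pi_n$ is $\mathcal F_{n-1}$-measurable. All $\pi_n$ lie in a class $\Pi$ of policies that is relatively compact in $L^2(S\times\mathcal A)$ and uniformly bounded away from zero.

An *environment* is a decision process on $S$ satisfying (A2) and (A3). Its Bellman operator is $TQ=r+\alpha P\max_aQ(\cdot,a)$, where $Ph(z)=\int p(y\mid z)h(y)\,\nu(dy)$. The fixed point $Q^*$ is continuous.

Assumption (A2) is stronger than the weak continuity used in [19], but boundedness of the iterates is not assumed. Assumption (A5) allows any fixed measurable policy bounded away from zero. It also allows acting $\epsilon$-greedily with respect to $Q_{n-1}$, evaluated at the nearest point of any fixed finite grid. Since (A1) is invariant under scaling, we may multiply $\Theta_L$ by any positive constant.

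### 3.2 Properties of the tangent kernel

Much of the analysis holds for every *admissible* sequence $(\Theta_L)$, meaning any sequence of nonconstant power series with nonnegative summable coefficients. We identify a function $k$ on $[0,1]$ with the integral operator with kernel $k(x\cdot y)$, acting separately on each action. Since $x\cdot y=1-|x-y|^2/2$, its natural mass is

$$
Z(k)=\int_{\{y\in\mathbb R^d:\ |y|\le\sqrt2\}}k(1-|y|^2/2)\,dy .
$$

We call $(\Theta_L)$ **local in dimension $d$** if $\Theta_L(c)/Z(\Theta_L)\to0$ for every $c\in[0,1)$.

**Lemma 2.** *Let $k_L\ge0$ be nondecreasing, with $Z(k_L)=1$ and $k_L\to\Phi$ locally uniformly on $[0,1)$. Put $s=1-Z(\Phi)\ge0$.*

1. *$k_L\to sI+\Phi$ strongly on $L^2(S)$.*
2. *$\Phi$ differs from an operator with bounded kernel by an operator of arbitrarily small norm on $L^2$ and $L^\infty$. In particular, $\Phi$ is compact on $L^2$.*
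3. *If $\Phi=0$, then $\limsup_L\sup_x\int_Sk_L(x\cdot y)\,\nu(dy)\le1$.*

**Lemma 3.** *The kernels (2) are local in dimension $d$ if and only if $d<d_*(\sigma)$. If $\mathbb E\sigma(G)=0$ and $d>d_*$, then $\Theta_L/Z(\Theta_L)$ converges locally uniformly on $[0,1)$ to a nonzero limit.*

Both lemmas are proved in Appendix A.

## 4 CONVERGENCE ANALYSIS

We first treat local sequences, then nonlocal ones, and then combine the two.

### 4.1 Local kernels admit a Lyapunov function

Let $(\Theta_L)$ be local. By Lemma 2, suitable multiples $K_L$ of $\Theta_L$ have nonnegative symmetric kernels and satisfy

$$
K_L1\le1,\qquad K_L\to I\ \text{strongly}.\tag{5}
$$

In particular $\|K_L\|\le1$. Fix an environment and a class $\Pi$, and put $\bar p=\max p$. Given $\mathcal F_{n-m}$, the pair $z_n$ has density

$$
\rho_n(y,a)=\mathbb E\big[p(y\mid z_{n-1})\pi_n(a\mid y)\,\big|\,\mathcal F_{n-m}\big].
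$$

By (A2) and (A5), $\underline\rho\le\rho_n\le\bar p$ for a constant $\underline\rho>0$. Moreover, $\rho_n$ lies in the closed convex hull of a fixed relatively compact set. Hence all $\rho_n$ lie in one compact set $\mathcal R\subset L^2$ of functions obeying these bounds.

Put $\tau=(1-\alpha)/(2\bar p)$, and define the Moreau envelope

$$
W(e)=\min_v\{\tau\|v\|_\infty^2+\|e-v\|^2\}=\min_{t\ge0}\{\tau t^2+\|(|e|-t)_+\|^2\}.
$$

The minimizer $v$ is $e$ clipped to $[-t,t]$. With $w=e-v$, optimality of $t$ gives

$$
\|w\|_1=\tau t,\qquad W(e)=t\|w\|_1+\|w\|^2.\tag{6}
$$

The gradient $\nabla W=2w$ is Lipschitz, and $\kappa_0\|e\|^2\le W(e)\le\|e\|^2$ for some $\kappa_0\in(0,1)$.

Let $\phi$ be a continuous map from $S\times\mathcal A$ to a Hilbert space $\mathcal H$, and let $Ju(z)=\langle u,\phi(z)\rangle$. Our Lyapunov function is

$$
V(u)=W(Ju)+\|u\|^2-\|Ju\|^2 .
$$

The first term detects the sup-norm contraction of $T$. The remaining terms control oscillations finer than the width of the kernel.

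**Lemma 4.** *There are $\kappa\in(0,1)$, depending only on the environment and $\Pi$, and $L_0$ with the following property. If $L\ge L_0$ and $\|JJ^*-K_L\|\le\kappa$, then $\kappa\|u\|^2\le V(u)\le\|u\|^2$ and*

$$
\big\langle\nabla V(u),\,J^*[\rho\,(T(Q+e)-TQ-e)]\big\rangle\le-2\kappa\|e\|^2,\qquad e=Ju,
$$

*for all $u\in\mathcal H$, $Q\in L^2$ and $\rho\in\mathcal R$.*

*Proof.* The bounds on $V$ follow from those on $W$ and from $\|J\|^2\le1+\kappa$, once $\kappa\le\kappa_0/2$.

Write $K=K_L$, $\Delta=T(Q+e)-TQ$ and $b=\rho(\Delta-e)$. Since $\nabla V(u)=2(u-J^*v)$,

$$
\tfrac12\langle\nabla V,J^*b\rangle=\langle w,b\rangle+\langle v,(I-K)\rho\Delta\rangle-\langle v,(I-K)\rho e\rangle+\langle v,(K-JJ^*)b\rangle .
$$

We bound the four terms in turn.

*First term.* We have $\Delta=\alpha Ph$ with $|h|\le\max_a|e(\cdot,a)|$. By (6),

$$
\|\Delta\|_\infty\le\alpha(t+\bar p\|w\|_1)\le\tfrac{1+\alpha}2\,t .
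$$

Since $we=|w|(t+|w|)$, this gives

$$
\langle w,b\rangle\le-\int\rho|w|\big(\tfrac{1-\alpha}2t+|w|\big)\le-\tfrac{1-\alpha}2\,\underline\rho\,\kappa_0\|e\|^2 .
$$

*Second term.* By Arzelà–Ascoli, $P$ is compact from $L^2$ to the continuous functions. So $\{\rho Ph:\rho\in\mathcal R,\ \|h\|\le1\}$ is relatively compact in $L^2$. Strong convergence in (5) is uniform on this set. As $\|v\|\le\|e\|$, the term is $o(1)\|e\|^2$ as $L\to\infty$, uniformly in $u$, $Q$ and $\rho$.

*Third term.* Put $\tilde K(z,z')=K(z,z')\min\{\rho(z),\rho(z')\}$. This kernel is symmetric, and its row integrals are at most $\rho(z)$. Clipping is monotone, so $(v(z)-v(z'))(e(z)-e(z'))\ge0$. Also $ve\ge0$. Therefore

$$
\iint\tilde K\,v(z)e(z')\le\iint\tilde K\,v(z)e(z)\le\int\rho ve .
$$

By Cauchy–Schwarz and $K1\le1$,

$$
-\langle v,(I-K)\rho e\rangle\le t\iint K\,|\rho(z)-\rho(z')|\,|e(z')|\le t\|e\|\sqrt{2\langle\rho,(I-K)\rho\rangle}.
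$$

Since $t\le\tau^{-1/2}\|e\|$ and $\mathcal R$ is compact, this is again uniformly $o(1)\|e\|^2$.

*Fourth term.* This is at most $C\kappa\|e\|^2$.

Taking $\kappa$ small and then $L_0$ large proves the lemma. ∎

We now pass to the stochastic recursion, allowing two extra terms for use in Section 5. Let $Q_u=Q_0+Ju$, $u_0=0$, and

$$
u_{n+1}=u_n+\gamma_n\big[\delta_n(Q_{u_n})\phi(z_n)-\lambda u_n+\varepsilon_n\big].\tag{7}
$$

Here $0\le\lambda\le1$, and $\varepsilon_n$ is $\mathcal F_{n+1}$-measurable with $\|\varepsilon_n\|\le\lambda^{3/2}$. Write $t_n=\sum_{j<n}\gamma_j$.

**Lemma 5.** *In the setting of Lemma 4, fix $u^*\in\mathcal H$, with $u^*=J^*Q^*$ if $\lambda>0$. Put $V_n=V(u_n-u^*)$ and $e_n=J(u_n-u^*)$. There is $C_0$, depending only on the environment and $\Pi$, such that the following hold with $B=C_0(\|Q_{u^*}-Q^*\|^2+\lambda^2)$.*

1. *If $\lambda=0$, then $\kappa\sum_{j<n}\gamma_j\mathbb E\|e_j\|^2\le C+Bt_n(1+o(1))$.*
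2. *If $\lambda>0$ or $B=0$, then $\mathbb E\sup_nV_n\le C$.*
3. *If $\lambda>0$, then $\limsup_nV_n\le B/\lambda$ almost surely.*

*The constant $C$ and the $o(1)$ term depend only on the environment, $\Pi$, the step sizes, $\lambda$, and bounds on $\|\phi\|$, $\|Q_0\|_\infty$ and $\|u^*\|$.*

The proof is in Appendix B.1.

### 4.2 Nonlocal kernels admit an unstable environment

Now let $(\Theta_L)$ be admissible and not local. Normalize it as

$$
K_L=\frac{\Theta_L}{Z(\Theta_L-\Theta_L(0))}=b_L+k_L,\qquad b_L\ge0,\quad k_L(0)=0,\quad Z(k_L)=1 .
$$

For $\operatorname{Re}\zeta>0$, let $H_L(\zeta)=(\zeta+K_L)^{-1}K_L$ on complex $L^2(S)$. Its norm is at most one, because $K_L$ is positive semidefinite. If the network regresses on a moving target $e^{\zeta t}F$, its forced response is $e^{\zeta t}H_L(\zeta)F$. The next lemma shows that some such response overshoots its target.

**Lemma 6.** *Along a subsequence, $H_L(\zeta)\to H(\zeta)$ strongly for all $\operatorname{Re}\zeta>0$. As $\zeta\to+\infty$, $H(\zeta)$ tends either to zero or to the operator that replaces a function by its mean. There are $\zeta_0$ with $\operatorname{Re}\zeta_0>0$ and a continuous $F:S\to\mathbb C$ such that*

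$$
\|F\|_\infty<1<\|H(\zeta_0)F\|_\infty .
$$

*Proof.* **The limit.** Nonlocality gives $c<1$ and a subsequence along which $K_L(c)$ is bounded away from zero. Monotonicity and $Z(k_L)=1$ make the $k_L$ locally bounded on $[0,1)$, hence on the unit disc. By Montel's theorem, along a further subsequence $k_L\to\Phi$ and $b_L\to b\in[0,\infty]$. The series $\Phi$ has nonnegative coefficients and $\Phi(0)=0$. Moreover, $b>0$ or $\Phi\ne0$.

By Lemma 2, $k_L\to K'=sI+\Phi$ strongly. Put $R=(\zeta+K')^{-1}$. The rank-one inversion formula shows that $H_L(\zeta)$ converges strongly to

$$
H(\zeta)F=F-\zeta RF+\zeta\,\frac{\int RF}{b^{-1}+\int R1}\,R1 .\tag{8}
$$

The last term is absent if $b=0$. Otherwise its denominator has positive real part. Since $\zeta R\to I$ as $\zeta\to+\infty$, the limit of $H(\zeta)$ is zero for $b<\infty$ and the mean for $b=\infty$.

**Two eigenfunctions.** We claim that there are bounded real functions $e_1>0$ and $e_2\ne0$, and distinct numbers $a_1,a_2\ge0$, with

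$$
H(\zeta)e_i=(1+\zeta a_i)^{-1}e_i .\tag{9}
$$

If $\Phi=0$, then $s=1$ and $b>0$. Take $e_1=1$ and any bounded nonzero $e_2$ with mean zero.

If $\Phi\ne0$, it dominates a positive multiple of some $(x\cdot y)^k$, $k\ge1$, as a quadratic form. So it has rank at least two. There are two cases.

- For $b<\infty$, the compact operator with kernel $b+\Phi(x\cdot y)>0$ has a simple top eigenvalue with a positive eigenfunction $e_1$, by Jentzsch's theorem. Let $e_2$ belong to its second eigenvalue, which is positive.
- For $b=\infty$, take $e_1=1$, for which (8) gives $a_1=0$. Let $e_2$ be an eigenfunction, with eigenvalue $\lambda'>0$, of the compression of $\Phi$ to mean-zero functions. Then (8) gives $a_2=1/(s+\lambda')$.

Each nonconstant function just chosen solves $\Phi e=\lambda'e+\text{const}$ for some $\lambda'>0$. Lemma 2(2) and a Neumann series show that it is bounded. This proves the claim.

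**Overshoot.** Suppose that every $H(\zeta)$ is a contraction of $L^\infty$. It is also a contraction of $L^2$, and hence of $L^4$ by the Riesz–Thorin theorem. For $\omega\in\mathbb C$, put $e=e_1+\omega e_2$ and $g=a_1e_1+\omega a_2e_2$. By (9), $H(\zeta)(e+\zeta g)=e$. So $\|e\|_4\le\|e+\zeta g\|_4$ for $\operatorname{Re}\zeta>0$, and by continuity for imaginary $\zeta$. Differentiating at zero along the imaginary axis gives

$$
0=\operatorname{Im}\int|e|^2\bar eg=(a_2-a_1)\operatorname{Im}\omega\int|e_1+\omega e_2|^2e_1e_2 .
$$

Subtracting the cases $\omega=i+1$ and $\omega=i-1$ yields $\int e_1^2e_2^2=0$, a contradiction.

Thus some $H(\zeta_0)$ is not a contraction of $L^\infty$. A continuous $F$ witnesses this, because every bounded function is an $L^2$ limit of continuous functions with the same bound. ∎

The next construction feeds the overshoot back into the target. Different actions carry rotated copies of it.

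**Lemma 7.** *There are an environment on $S$, with $Q^*$ linear in $x$, and a fixed continuous policy satisfying (A5), with the following property. For all large $L$ in the subsequence of Lemma 6, all step sizes satisfying (A1) and all continuous $Q_0$, almost surely*

$$
\|Q_n-Q^*\|_\infty>\tfrac12\quad\text{for infinitely many }n .
$$

*Proof.* **The environment.** Let $e=H(\zeta_0)F$. Choose $\alpha\in(0,1)$ and $N$ so that the convex hull of the $N$-th roots of unity $\omega_1,\dots,\omega_N$ contains the disc of radius $\|F\|_\infty/\alpha$. As $d\ge1$, there are distinct Lebesgue points $y_1,\dots,y_N$ of $e$ with $|e(y_k)|>1$.

The actions are $0,1,\dots,N$. Set $Q^*(x,0)=0$ and $Q^*(x,k)=C\,x\cdot y_k$. Take $C$ so large that, near $y_k$, action $k$ beats every other action by at least one. Choose continuous probability densities $q_k$, supported in these neighborhoods, such that $m_k=\int q_ke$ has modulus greater than one.

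Barycentric coordinates in a triangulation of the polygon give continuous functions $w_{jk}\ge0$ with $\sum_kw_{jk}=1$ and

$$
\frac{\omega_j}{m_j}F(x)=\alpha\sum_kw_{jk}(x)\,\omega_k .\tag{10}
$$

Define

$$
p(y\mid x,0)=1/\nu(S),\qquad p(y\mid x,j)=\sum_kw_{jk}(x)q_k(y)\quad(j\ge1).
$$

Let $r=Q^*-\alpha P\max_aQ^*(\cdot,a)$ and $R_n=r(z_n)+\xi_n$, where the $\xi_n$ are independent random signs. Then (A2) and (A3) hold, and $Q^*$ is the optimal Q-function.

For small $\epsilon>0$, put

$$
\mu(y)=\epsilon\sum_{j\ge1}\int p(y\mid x,j)\,\nu(dx)+\frac1{\nu(S)}-N\epsilon,\qquad \pi(j\mid x)=\frac{\epsilon}{\mu(x)}\quad(j\ge1).
$$

Action $0$ receives the remaining probability, which is at least $1/2$. Direct substitution shows that $\mu$ is stationary under $\pi$. Each pair $(x,j)$ with $j\ge1$ has stationary density $\epsilon$.

**An unstable mode.** Define the $N\times N$ matrices

$$
\Gamma_L(\zeta)_{jk}=\alpha\int q_j\,H_L(\zeta)w_{jk}.
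$$

They are analytic and uniformly bounded on the right half-plane. By Lemma 6 and Vitali's theorem, they converge locally uniformly to a limit $\Gamma$.

By (10), $\Gamma(\zeta_0)\omega=\omega$. As $\zeta\to+\infty$, $\Gamma(\zeta)$ tends to zero or to $\alpha$ times a stochastic matrix. Thus $\det(I-\Gamma)$ vanishes at $\zeta_0$ but not identically. By Hurwitz's theorem, for large $L$ there are $\zeta_L$ with $\operatorname{Re}\zeta_L>0$ and $v\ne0$ such that $v^\top\Gamma_L(\zeta_L)=v^\top$.

Let $\ell_j=v_j(\zeta_L+K_L)^{-1}q_j$. For a family of functions $g=(g_j)_{j\ge1}$, put

$$
Y(g)=\sum_j\int\ell_jg_j,\qquad (Ag)_j=\alpha\sum_kw_{jk}\int q_kg_k-g_j .
$$

The functions $h_j=K_L\ell_j=v_jH_L(\zeta_L)q_j$ are continuous. By symmetry of $H_L$,

$$
\sum_j\int h_j\,(Ag)_j=\sum_k\int(v_kq_k-K_L\ell_k)\,g_k=\zeta_LY(g).\tag{11}
$$

Since $Y\ne0$, not all $h_j$ vanish.

Write $g_n=Q_n-Q^*$, and regard its restrictions to the actions $j\ge1$ as such a family. If $\|g_n\|_\infty\le1/2$, then action $k$ maximizes $Q_n$ on the support of $q_k$. The expected temporal difference at $(x,j)$ is then exactly $(Ag_n)_j(x)$. By (11), the stationary drift of $Y(g_n)$ is $\epsilon\zeta_LY(g_n)$, which is repelling. Appendix B.2 deduces that, almost surely, $\|g_n\|_\infty\le1/2$ cannot hold for all large $n$. ∎

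### 4.3 The main results

Call $(\Theta_L)$ **stabilizing on $S$** if, for every environment and every class $\Pi$, there is $L_0$ with the following property. For all $L\ge L_0$, all step sizes and policies satisfying (A1) and (A5), and all $Q_0\in Q^*+\mathcal H_L$, recursion (4) satisfies

$$
\sup_n\|Q_n-Q_0\|_{\mathcal H_L}<\infty\quad\text{and}\quad\|Q_n-Q^*\|_\infty\to0\qquad\text{almost surely.}
$$

To cover arbitrary $Q^*$, we also consider $\mathrm{Err}_n=t_n^{-1}\sum_{j<n}\gamma_j\|Q_j-Q^*\|^2$.

**Theorem 1.** *An admissible sequence is stabilizing on $S$ if and only if it is local in dimension $d$. In the local case, if $L\ge L_0$ and $\Theta_L$ is not a polynomial, then also $\mathbb E\,\mathrm{Err}_n\to0$ for every continuous $Q_0$.*

*Proof.* Necessity is Lemma 7.

For sufficiency, let $\phi$ be the canonical feature map of the kernel $K_L$ in (5). Then $JJ^*=K_L$, and (4) is (7) with $\lambda=0$ and rescaled steps.

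If $Q^*-Q_0\in\mathcal H_L$, choose $u^*=Q^*-Q_0$, so that $B=0$. By Lemma 5, almost surely $u_n$ is bounded and $\sum\gamma_n\|e_n\|^2<\infty$. On such a path the increments of $\|e_n\|^2$ are $O(\gamma_n)$. Hence each late crossing of an interval $[\eta,2\eta]$ contributes at least a fixed amount to the sum, and there are only finitely many crossings. Since $\sum\gamma_n=\infty$, it follows that $\|e_n\|\to0$. Bounded subsets of $\mathcal H_L$ are equicontinuous and $\nu$ has full support on $S$, so the convergence is uniform.

If $\Theta_L$ is not a polynomial, it has infinitely many positive coefficients of one parity. As $|x|=1$, the space $\mathcal H_L$ then contains all polynomials of that parity. These are dense in $C(S)$, because $S\cap(-S)=\emptyset$. So we can choose $u^*$ with $\|Q_{u^*}-Q^*\|\le\eta$. Lemma 5(1) gives $\limsup_n\mathbb E\,\mathrm{Err}_n\le2(1+C_0/\kappa)\eta^2$, and $\eta$ is arbitrary. ∎

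**Theorem 2.** *Let $\sigma$ satisfy (A4), and let $\Theta_L$ be the tangent kernel of the DQN of depth $L$.*

1. *If $d<d_*(\sigma)$, then $(\Theta_L)$ is stabilizing. In every environment, and for every $\Pi$, all sufficiently deep networks also satisfy $\mathbb E\,\mathrm{Err}_n\to0$, with no assumption on $Q^*$.*
2. *If $d\ge d_*(\sigma)$, there are an environment and a policy for which the conclusion of Lemma 7 holds at infinitely many depths. If $\mathbb E\sigma(G)=0$ and $d>d_*$, it holds at all sufficiently large depths.*

*Proof.* The kernels (2) are admissible and are not polynomials. Combine Lemma 3, Theorem 1 and Lemma 7. In the last case $b_L=0$ and $k_L$ converges by Lemma 3, so Lemma 6 needs no subsequence. ∎

### 4.4 Implications for the choice of network

In the following statement, each activation is multiplied by the constant that gives $\mathbb E\sigma(G)^2=1$.

**Corollary 1.** *For $\tanh(gu)$, $\operatorname{erf}(gu)$ and $\arctan(gu)$, we have $2<d_*<3$ at every gain $g>0$. For $\sin(gu)$,*

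$$
d_*=2+\frac{2\log(\sinh(g^2)/g^2)}{\log(g^2\coth(g^2))},
$$

*which tends to infinity with $g$. For $\cos u-e^{-1/2}$, we have $d_*=\infty$.*

*Proof.* In the first three cases $\sigma'(u)=\int e^{-su^2/2}\,\varpi(ds)$ for a finite positive measure $\varpi$ on $(0,\infty)$. For $\tanh$, this follows from the product formula for $\cosh$. Gaussian integration gives

$$
f'(c)=\iint\big[(1+s)(1+s')-ss'c^2\big]^{-1/2}\varpi(ds)\,\varpi(ds')=\beta\,\mathbb E(1-c^2\sin^2\vartheta)^{-1/2},
$$

where $\beta=f'(0)<1$ and $\vartheta$ is a random angle in $(0,\pi/2)$. Hence $1=f(1)=\beta\,\mathbb E[\vartheta/\sin\vartheta]$ and $\chi=\beta\,\mathbb E[1/\cos\vartheta]$. Jensen's inequality and the classical Adamović–Mitrinović inequality $(\sin\vartheta/\vartheta)^3>\cos\vartheta$ give $\beta^{-3}<\chi/\beta$. By (1), $2<d_*<3$.

For the sine, $f(c)=\sinh(g^2c)/\sinh(g^2)$. For the centered cosine, $\mathbb E\sigma(G)=\mathbb E\sigma'(G)=0$. ∎

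Thus depth stabilizes tanh networks on curves and surfaces. From dimension three on, a single environment defeats all sufficiently deep ones. A sine network of gain $3$ has $d_*\approx7.56$.

The logistic function, GELU and SiLU have nonzero Gaussian mean, so their critical dimension is at most two. Biases have the same effect. Biases of variance $b^2>0$ after the first layer, with total variance kept at one, replace $f$ by $(1-b^2)f+b^2$. The proof of Lemma 3 then gives $d_*\le2$.

These are worst-case statements over environments. The counterexample chooses its own discount factor, action set and policy, and a nonlocal network may well converge in a particular task.

## 5 Extension to finite width

Here $\mathrm{Err}_n$ is computed from $Q(\cdot;\theta_j)$, and probabilities include the initialization.

**Theorem 3.** *Assume (A1)–(A5) and $d<d_*(\sigma)$, and let $\eta>0$.*

1. *For $L\ge L_0$, iteration (3) satisfies $\lim_{n\to\infty}\limsup_{M\to\infty}\mathbb P(\mathrm{Err}_n>\eta)=0$.*
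2. *For every sufficiently large $L$ there is $\lambda'>0$ with the following property. Add the decay term $-\gamma_n\lambda'(\theta_n-\theta_0)$ to (3). Then for every sufficiently large fixed width, with probability at least $1-\eta$,*
$$
\sup_n\|\theta_n\|<\infty\qquad\text{and}\qquad\limsup_n\|Q(\cdot;\theta_n)-Q^*\|\le\eta .
$$

*Proof.* (1) Run (4), with $Q_0=0$, on the transitions generated by the finite network. For fixed $n$, induction and Lemma 1 show that $\theta_1,\dots,\theta_n$ stay in a fixed ball about $\theta_0$ with probability tending to one. They also show that $\max_{j\le n}\|Q(\cdot;\theta_j)-Q_j\|_\infty\to0$ in probability. The bound of Lemma 5(1) is uniform over policies in $\Pi$, so the claim follows as in Theorem 1.

(2) Fix a small $\lambda>0$, and take $L\ge L_0$ with $\|K_LQ^*-Q^*\|\le\lambda/2$. Write $K_L=\Theta_L/Z$ for the kernel in (5), and set

$$
\phi=Z^{-1/2}\nabla Q(\cdot;\theta_0),\qquad u_n=Z^{1/2}(\theta_n-\theta_0),\qquad\lambda'=Z\lambda .
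$$

The iteration takes the form (7) with steps $Z\gamma_n$, where $\varepsilon_n$ is the linearization error.

Fix $R$. By Lemma 1, with probability tending to one the initialization has the following properties:

- $\|JJ^*-K_L\|\le\kappa$ and $\|JJ^*Q^*-Q^*\|\le\lambda$;
- $\|\phi\|^2\le1+\Theta_L(1)/Z$;
- whenever $\|u_n\|\le R$, both $\|\varepsilon_n\|$ and $\|Q(\cdot;\theta_n)-Ju_n\|$ are at most $\lambda^{3/2}$.

Condition on such an initialization. Consider the auxiliary process that equals $u_n$ up to its first exit from this ball, and then follows (7) with $\varepsilon_n=0$ on the same transitions.

Lemma 5 applies to it, with $B\le2C_0\lambda^2$ and with constants independent of $R$ and $M$. By Lemma 5(2), the exit probability is at most $\eta/2$ if $R$ was chosen large enough. If there is no exit, Lemma 5(3) bounds the limiting error by $C_1\sqrt\lambda$, where $C_1$ does not depend on $L$ or $\lambda$. Choose $\lambda$ at the outset so that $C_1\sqrt\lambda\le\eta$. ∎

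## 6 Extension to experience replay and other settings

**Replay and target networks.** Fix $H$. Let each update average over a mini-batch from the last $H$ transitions, with indices drawn independently of everything observed so far. Let the target use weights at most $H$ steps old. Then all the positive statements above remain true.

To see this, condition on $\mathcal F_{n-m-H}$ in Appendix B.1. Every sampled pair has a conditional density in $\mathcal R$. Replacing both the current and the target weights by $u_{n-m-H}$ costs $O(\gamma_{n-m-H}^2(1+V_n))$. So inequality (14) holds with $m+H$ in place of $m$.

**Multiple stationary distributions.** Suppose the process almost surely enters one of finitely many absorbing sets, each a state space as in Section 2.1 satisfying (A2). Apply Theorem 2 from the entrance time, to the restriction of (4). For $d<d_*$, large $L$ and $Q_0\in Q^*+\mathcal H_L$, the iterates converge uniformly to $Q^*$ on the set entered. This confirms, in the present setting, the view in [19] that a trained network is accurate where its limiting distribution lives.

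**Finite state spaces.** Let $S$ be finite, with counting measure, and let $\chi>1$. Estimate (12) gives $\Theta_L(c)/\Theta_L(1)\to0$ for $c<1$, so (5) holds. The compactness in (A5) is automatic. The positive statements therefore hold for ordinary $\epsilon$-greedy exploration based on $Q_{n-1}$, for every discount factor.

## 7 CONCLUSION

In the kernel regime, asymptotic locality is exactly what Q-learning needs in order to converge in every environment. Depth supplies it exactly below the critical dimension (1). The choice of activation, and the presence of biases, therefore decide whether deeper networks become stable.

Our results take the width large before the depth, so they do not describe feature learning. We have not quantified the required depth. It also remains open whether the positive half holds for $\epsilon$-greedy exploration evaluated at the exact state of a continuum, where (A5) can fail.

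## Appendix A: Technical lemmas on the tangent kernel

### A.1 Proof of Lemma 1

Write $|v|_q=(M^{-1}\sum_i|v_i|^q)^{1/q}$. For output $a$, define the backward vectors by $b^L=W^{L+1}_{a\cdot}$ and

$$
b^{l-1}=M^{-1/2}(W^l)^\top(\sigma'(h^l)\odot b^l).
$$

We use two consequences of the master theorem of [25], for fixed inputs at initialization. The empirical tangent kernel converges almost surely to $\Theta_L(x\cdot x')1_{a=a'}$. Also, $|b^l|_4^4\to3\chi^{2(L-l)}$ almost surely.

Fix a finite net in $S$. With probability tending to one, all initial matrices have operator norm at most $3\sqrt M$, and $|b^l|_4\le C$ at all net points. Here $C$ does not depend on the net.

Compare $(x,\theta)$ with $(\tilde x,\theta_0)$, where $\tilde x$ is a net point, and mark the quantities at the latter by tildes. Put $\eta=|x-\tilde x|+R/\sqrt M$, which we may assume is at most one. Forward induction gives $|h^l-\tilde h^l|_2\le C\eta$. Since $\sigma'$ is bounded and Lipschitz, $|\sigma'(h^l)-\sigma'(\tilde h^l)|_4\le C\sqrt\eta$. Hölder's inequality and backward induction then give

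$$
|\sigma'(h^l)\odot b^l-\sigma'(\tilde h^l)\odot\tilde b^l|_2\le C\sqrt\eta .
$$

The blocks of $\nabla Q$ are $M^{-1/2}(\sigma'(h^1)\odot b^1)x^\top$, the matrices $M^{-1}(\sigma'(h^l)\odot b^l)\sigma(h^{l-1})^\top$ for $2\le l\le L$, and $M^{-1/2}\sigma(h^L)$. Hence

$$
\|\nabla Q(x,a;\theta)-\nabla Q(\tilde x,a;\theta_0)\|\le C\sqrt\eta .
$$

Letting $M\to\infty$ and then refining the net proves both assertions. ∎

### A.2 Proof of Lemma 2

Extend the kernels to $\mathcal M$, setting them to zero where $x\cdot y<0$. Uniformly in $x$, the ratio of $\nu(B(x,r))$ to the volume of a $d$-dimensional ball of radius $r$ is bounded, and tends to one as $r\to0$.

A nonnegative nonincreasing function of $|x-y|$ is a mixture of indicators of balls. So the row integrals of $k_L$ are uniformly bounded. Moreover, the integral of $k_L$ over $B(x,\eta)$ equals the part $|y|<\eta$ of $Z(k_L)$, up to a factor that tends to one as $\eta\to0$, uniformly in $x$ and $L$. That part tends to $s$ when first $L\to\infty$ and then $\eta\to0$. Outside $B(x,\eta)$ the kernels converge uniformly. This proves (3).

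It also shows that $k_Lg\to sg+\Phi g$ uniformly for continuous $g$ on $\mathcal M$. Schur's test bounds the operator norms, so convergence is strong on $L^2(\mathcal M)$. Compressing to $L^2(S)$ gives (1).

Finally, $Z(\Phi)\le1$, so the row integrals of $\Phi(x\cdot y)1_{|x-y|<\eta}$ tend uniformly to zero with $\eta$. Schur's test gives (2). ∎

### A.3 Proof of Lemma 3

Write $Z_L=Z(\Theta_L)$. Up to a constant factor, $Z_L=\int_0^1\Theta_L(c)(1-c)^{d/2-1}dc$.

**The case $\chi\le1$.** Here $f(0)>0$. Since $Z_L\le C\Theta_L(1)$, it suffices to bound $\Theta_L(0)/\Theta_L(1)$ from below.

If $\chi<1$, then $\Theta_L(0)\ge f(0)$ and $\Theta_L(1)\le1/(1-\chi)$.

If $\chi=1$, then $\Theta_L(1)=L+1$, and $f(c)\ge c+(1-c)^2/C$ on $[f(0),1]$. Starting from $c=0$, this gives $1-c_j\le C/j$, and hence $f'(c_j)\ge1-C/j$. The terms $l\ge L/2$ in (2) then give $\Theta_L(0)\ge L/C$.

**Estimates for $\chi>1$.** Suppose $1-c\le\eta\chi^{-L}$, with $\eta$ a small constant. Convexity gives $1-c_j\le\eta\chi^{j-L}$, so $f'(c_j)\ge\chi-f''(1)\eta\chi^{j-L}$. The term $l=0$ in (2) is therefore at least $\chi^L/2$. Hence

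$$
Z_L\ge\chi^{L(1-d/2)}/C .
$$

For the upper bounds, let $c_*<1$ be the smallest fixed point of $f$ in $[0,1]$, and let $\beta=f'(c_*)<1$. Note that $c_*=0$ exactly when $\mathbb E\sigma(G)=0$. If $\beta=0$, the upper bounds below hold with any number in $(0,1)$ in place of $\beta$.

Fix $\bar c\in(c_*,1)$ with $f'(\bar c)<1$. On the invariant interval $[0,\bar c]$, the iterates approach $c_*$ at a uniform geometric rate. So $\prod_{j<n}f'(c_j)\le C\beta^n$ there. If $c_*=0$, then also $c_n\le C\beta^n$.

For $c<1$, let $k(c)$ be the first index $k$ with $c_k\le\bar c$. For $j<k(c)$, convexity gives

$$
\frac{1-c_{j+1}}{1-c_j}\ \ge\ \max\Big\{\frac{1-f(\bar c)}{1-\bar c},\ \chi-f''(1)(1-c_j)\Big\}.
$$

The first entry exceeds one, so $\sum_{j<k(c)}(1-c_j)\le C$. The second then gives $1-c\le C\chi^{-k(c)}$. Thus the set $\{k(c)\ge k\}$ has weight at most $C\chi^{-kd/2}$ in the integral for $Z_L$.

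If $k=k(c)\le L$, splitting (2) at $l=k$ gives

$$
\Theta_L(c)\le C\chi^k\beta^{L-k}+\begin{cases}C,&c_*>0,\\ CL\beta^{L-k},&c_*=0.\end{cases}\tag{12}
$$

If $k(c)>L$, we use $\Theta_L(c)\le\Theta_L(1)\le C\chi^L$.

**The case $c_*>0$.** For fixed $c<1$, the sequence $\Theta_L(c)$ is bounded and is at least $f(0)$. If $d=1$, then $Z_L\to\infty$. If $d\ge2$, then

$$
Z_L\le C+C\sum_{k\le L}\chi^{k(1-d/2)}\beta^{L-k}\le C .
$$

So the sequence is local exactly when $d<2$.

**The case $c_*=0$.** For fixed $c\in(0,1)$,

$$
(L+1)\beta^Lc\le\Theta_L(c)\le C_cL\beta^L .
$$

Put $\omega=\chi^{1-d/2}/\beta$, so that $\omega>1$ exactly when $d<d_*$. If $\omega>1$, which includes the case $\beta=0$, the lower bound on $Z_L$ gives locality. If $\omega\le1$, then (12) gives

$$
Z_L\le C\beta^L\sum_{k\le L}\big(\omega^k+L(\omega/\chi)^k\big)\le CL\beta^L,\tag{13}
$$

so the sequence is not local.

Finally, let $\omega<1$. For $c<1$, the numbers $\beta^{-l}c_l$ increase to a finite limit $\Psi(c)\ge c$. The products $\prod_{j=l}^{L-1}(f'(c_j)/\beta)$ tend to one as $l\to\infty$, uniformly in $L$. Cesàro averaging in (2) gives $\Theta_L/(L\beta^L)\to\Psi$ locally uniformly. By (13), the set $\{k(c)\ge k_0\}$ contributes $O(1/L+\chi^{-k_0})$ to $Z_L/(L\beta^L)$. So $Z_L/(L\beta^L)\to Z(\Psi)\in(0,\infty)$, which proves the last assertion. ∎

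## Appendix B: Remaining proofs

### B.1 Proof of Lemma 5

Define

$$
\Psi_n(u)=\langle\nabla V(u-u^*),\ \delta_n(Q_u)\phi(z_n)-\lambda u\rangle .
$$

Let $u$ be $\mathcal F_{n-m}$-measurable, and put $e=J(u-u^*)$. Given $\mathcal F_{n-m}$, the second argument has mean

$$
J^*[\rho_n(TQ_u-TQ_{u^*}-e)]+J^*[\rho_n(TQ_{u^*}-Q_{u^*})-\lambda Q^*]-\lambda(u-u^*).
$$

Lemma 4 handles the first term. For the second, use $\|J\nabla V\|=2\|e-JJ^*v\|\le6\|e\|$, the Lipschitz continuity of $T$ on $L^2$, and Young's inequality. For the third, use that $V$ is homogeneous of degree two. We obtain

$$
\mathbb E[\Psi_n(u)\mid\mathcal F_{n-m}]\le-\kappa\|e\|^2-2\lambda V(u-u^*)+B/2 .
$$

Also $\langle\nabla V,\varepsilon_n\rangle\le C\sqrt{V_n}\,\lambda^{3/2}\le\lambda V_n+B/2$, if $C_0$ is large enough.

The bracket in (7) has norm at most $C(1+\|u_n\|)$. So each $u_n$ is bounded by a deterministic constant. Moreover, beyond a deterministic time $n_0$,

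$$
\|u_n-u_{n-m}\|\le C\gamma_{n-m}(1+\|u_n\|).
$$

Both $\nabla V$ and $u\mapsto\delta_n(Q_u)$ are Lipschitz. Exchanging $u_n$ and $u_{n-m}$ in $\Psi_n$, $V$ or $\|e\|^2$ therefore costs at most $C\gamma_{n-m}(1+V_n)$. Taylor's inequality now gives, for $n\ge n_0$,

$$
V_{n+1}\le(1-\lambda\gamma_n)V_n-\kappa\gamma_n\|e_n\|^2+\gamma_nB+\gamma_nN_n+C\gamma_{n-m}^2(1+V_n).\tag{14}
$$

Here $N_n=\Psi_n(u_{n-m})-\mathbb E[\Psi_n(u_{n-m})\mid\mathcal F_{n-m}]$ is $\mathcal F_{n+1}$-measurable, and $|N_n|\le C(1+V_n)$. We may assume $\gamma_n\le1$ for $n\ge n_0$.

(1) Taking expectations gives $\mathbb EV_n\le C(1+Bt_n)$. Now sum (14), and use $\sum_{m\le j<n}\gamma_{j-m}^2t_j=o(t_n)$, which is Kronecker's lemma.

(2) Read $B/\lambda$ as zero when $B=0$. By (14), the quantity $1+\max(\mathbb EV_n,B/\lambda)$ grows by a factor of at most $1+C\gamma_{n-m}^2$ per step. So $\sup_n\mathbb EV_n\le C$.

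Let $\Sigma_n$ be the sum of the last two terms of (14) over the times $n_0\le j<n$. Unrolling (14) and summing by parts gives, for $n\ge n_1\ge n_0$,

$$
V_n\le V_{n_1}\prod_{j=n_1}^{n-1}(1-\lambda\gamma_j)+\frac B\lambda+2\max_{n_1\le j\le n}|\Sigma_j-\Sigma_{n_1}| .\tag{15}
$$

Along each residue class modulo $m+1$, the $N_j$ are martingale differences. Put $X_n=\mathbb E\max_{j\le n}(1+V_j)$, which is finite. By Davis's inequality and Cauchy–Schwarz, the expected maximum up to time $n$ of each martingale $\sum\gamma_jN_j$ is at most

$$
C\,\mathbb E\Big(\sum_{j\le n}\gamma_j^2(1+V_j)^2\Big)^{1/2}\le C\sqrt{X_n}\,\Big(\sum_j\gamma_j^2\,\mathbb E(1+V_j)\Big)^{1/2}\le C\sqrt{X_n}.
$$

Hence (15) gives $X_n\le C+C\sqrt{X_n}$, and $X_n$ is bounded.

(3) These martingales are bounded in $L^1$, so $\Sigma_n$ converges almost surely. Let $n\to\infty$ and then $n_1\to\infty$ in (15). ∎

### B.2 End of the proof of Lemma 7

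Fix $L$, and rescale the steps so that (4) uses $K_L$. Put $\zeta=\epsilon\zeta_L$ and $h_0=0$. Let $E$ be the event that $\|g_n\|_\infty\le1/2$ for all $n\ge n_0$. We show that $\mathbb P(E)=0$ for every $n_0$.

**Removing the Markov noise.** We have

$$
Y(g_{n+1})-Y(g_n)=\gamma_n\,\delta_n(Q_n)\,h_{a_n}(x_n).
$$

When $\|g_n\|_\infty\le1/2$, the mean of this increment given $\mathcal F_n$ is $\gamma_n\Lambda g_n(x_n)$, where

$$
\Lambda g(x)=\sum_{j\ge1}\pi(j\mid x)\,h_j(x)\,(Ag)_j(x).
$$

By (11), $\int\mu\,\Lambda g=\zeta Y(g)$.

Let $P_\pi$ be the transition operator of the states. At each step the state is resampled uniformly with probability at least $1/2$. So the series

$$
Ug=\sum_{i\ge0}P_\pi^i\big(\Lambda g-\zeta Y(g)\big)
$$

defines a linear operator that is bounded in the sup norm. It satisfies $Ug-P_\pi Ug=\Lambda g-\zeta Y(g)$.

Put $X_n=Y(g_n)+\gamma_nUg_n(x_n)$. On $E$, for $n\ge n_0$,

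$$
X_{n+1}=(1+\zeta\gamma_n)X_n+\gamma_nD_n+O(\gamma_n^2+\gamma_n-\gamma_{n+1}),\tag{16}
$$

with a deterministic implied constant. Here $D_n=h_{a_n}(x_n)\xi_n+D_n'$, and

$$
D_n'=1_{\|g_n\|_\infty\le1/2}\Big[h_{a_n}(x_n)(\delta_n(Q_n)-\xi_n)-\Lambda g_n(x_n)+Ug_n(x_{n+1})-P_\pi Ug_n(x_n)\Big].
$$

The $D_n$ are uniformly bounded martingale differences, and $D_n'$ does not involve $\xi_n$. Therefore

$$
\mathbb E[|D_n|^2\mid\mathcal F_{n-1}]\ge\mathbb E[|h_{a_n}(x_n)|^2\mid\mathcal F_{n-1}]\ge\kappa_1>0,
$$

because some $h_j$ is nonzero and $x_n$ has a uniform component.

**Escape.** For $j\ge n$, put $c_{nj}=\gamma_j\prod_{i=n}^j(1+\zeta\gamma_i)^{-1}$. Since $|1+\zeta\gamma_i|\ge1+\gamma_i\operatorname{Re}\zeta$, we have $\sum_j|c_{nj}|\le1/\operatorname{Re}\zeta$. On $E$ the sequence $X_n$ is bounded, so solving (16) backwards gives

$$
|X_n+\Sigma_n|\le C\gamma_n\quad\text{on }E,\qquad\text{where }\Sigma_n=\sum_{j>n}c_{nj}D_j .\tag{17}
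$$

Let $s_n^2=\sum_{j>n}|c_{nj}|^2$. Given $\mathcal F_n$, the variable $\Sigma_n$ has mean zero and second moment at least $\kappa_1s_n^2$. By Burkholder's inequality, its fourth moment is at most $Cs_n^4$. The Paley–Zygmund inequality gives a constant $\kappa_2>0$ such that

$$
\mathbb P\big(|X_n+\Sigma_n|^2\ge\kappa_1s_n^2/2\ \big|\ \mathcal F_n\big)\ge\kappa_2 .\tag{18}
$$

For each $k$, infinitely many $n$ satisfy $\gamma_{n+k}\ge\gamma_n/2$, since otherwise the steps would be summable. For large such $n$, we have $s_n\ge\sqrt k\,\gamma_n/4$. Hence $\gamma_n=o(s_n)$ along a deterministic subsequence.

Along it, (17) and (18) give $\mathbb P(E\mid\mathcal F_n)\le1-\kappa_2$ for large $n$. By Lévy's zero-one law, these conditional probabilities converge almost surely to $1_E$. Thus $\mathbb P(E)=0$. ∎
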